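# Spurious Fixed Points of Moment Propagation at Polynomial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment propagation approximates a posterior by requiring selected moments to be unchanged by the full conditional distributions. We ask how many moments must be matched before these conditions identify the posterior, and answer this for probit regression. Take a Gaussian prior, a Gaussian design with \(n/p\to\gamma\in(0,1)\), and data generated by the model. With probability tending to one, the conditions for **all** mixed moments of order up to \(n^{1/25}\) have exact solutions that place the mean of any chosen coefficient anywhere in \([-c\sqrt p,c\sqrt p]\). The true posterior standard deviations are at most one. Other solutions have errors of constant size in the means and variances, averaged over all coefficients. The constant \(c\) does not depend on the order, and second moments already give an error bound of order \(\sqrt p\). Conversely, the average error in the means vanishes once the order is large compared with \(p\). The necessary order is therefore polynomial in the dimension, although the posterior is well conditioned and the Gibbs sampler contracts at a dimension-free rate.

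**Keywords:** Approximate Bayesian Inference, Moment Propagation, Moment Closure, Probit Regression.

## 1 Introduction

Ormerod and Yu (2022) introduced moment propagation (MP) to repair the variances of mean field variational Bayes. MP averages the moments of a full conditional over the current approximation, and fits a new \(q\)-density to the result. For linear regression and the multivariate normal model they recover the exact marginals by enlarging the \(q\)-family and matching a fourth moment. They suggest that such calculations could validate other approximations. They also ask when fixed points are unique, and how much the choices of parameterization and moments matter. A later version of their paper proves asymptotic correctness of the variances for two blocks.

These examples suggest that the moment conditions themselves are the source of the accuracy, so that matching more moments should make the choice of \(q\)-family unimportant. Earlier theory supports this in fixed dimension. The conditions close exactly when the sampler preserves polynomials of each degree (Diaconis et al., 2008). Moment-matching Gaussian mixtures converge as the order grows, under determinacy assumptions (Randone et al., 2024). Optimizing over all solutions of the conditions gives bounds on stationary expectations, which under suitable assumptions converge to the truth (Kuntz et al., 2016; Korda et al., 2021; Cho and Sun, 2023).

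High-dimensional results are also encouraging. The probit sampler of Albert and Chib (1993) mixes rapidly (Qin and Hobert, 2022; Ascolani and Zanella, 2025). For wide random networks, a particular cumulant closure is accurate at fixed order (Wu et al., 2026).

We show that the principle nevertheless fails for typical probit data. We prove two results.

1. Matching every moment of order up to \(n^{1/25}\) improves the worst-case error in the mean by at most a constant factor over matching two moments.
2. An order proportional to \(p\) suffices for any fixed average accuracy in the means.

Related negative results have different causes. Ormerod and Yu (2022, Result 6) find a second fixed point for the multivariate normal model, at which the matched fourth moment is infinite. Our solutions are finite Gaussian mixtures. Gorham and Mackey (2017) give sequences that escape to infinite distance while certain kernel Stein discrepancies tend to zero. Polynomial Stein discrepancies (Srinivasan et al., 2025) use a different operator and identify moments for Gaussian targets. Sum-of-squares lower bounds, such as that of Grigoriev (2001), use pseudo-distributions for combinatorial problems. We know of no earlier polynomial lower bound on the order of stationarity conditions for a standard, well-conditioned posterior.

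Section 2 defines the moment conditions. Section 3 states the results and explains the mechanism, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2 Moment propagation

Let the parameters form two blocks \(\beta\) and \(a\). The *moment conditions of order \(k\)* on a pair \(q(\beta),q(a)\) with finite \(k\)th moments are
\[
E_{q(a)}f(a)=E_{q(\beta)}E\{f(a)\mid y,\beta\},\qquad
E_{q(\beta)}f(\beta)=E_{q(a)}E\{f(\beta)\mid y,a\}, \tag{1}
\]
for all polynomials \(f\) of total degree at most \(k\). These are the fixed point equations of Algorithm 2 of Ormerod and Yu (2022), with all monomials as moment functions. A solution is a fixed point for any \(q\)-families that contain it.

The solution set is convex and contains the posterior marginals. Its size determines what the conditions can certify. A diagnostic based only on (1) accepts every solution, and a bound deduced only from (1) must hold for every solution.

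## 3 Probit regression

### 3.1 Model and moment conditions

Let \(y_i\mid\beta\sim\text{Bernoulli}\{\Phi(x_i^T\beta)\}\) for \(i\le n\), and let \(\beta\sim N_p(0,I)\). Let \(Z\) have rows \(z_i=(2y_i-1)x_i\), and put \(S=(I+Z^TZ)^{-1}\). The full conditionals are
\[
a_i\mid y,\beta\ \overset{\text{ind}}{\sim}\ N(z_i^T\beta,1)\text{ truncated to }(0,\infty),\qquad
\beta\mid y,a\sim N(SZ^Ta,S).
\]
Write \(P\) for the kernel \(\beta\to a\to\beta'\). The Gaussian step preserves polynomials of degree at most \(k\). Hence \(q=q(\beta)\) belongs to a solution of (1) exactly when
\[
E_qf=E_qPf\quad\text{for all polynomials } f \text{ of degree at most } k. \tag{2}
\]
For the converse implication, take \(q(a)=\int p(a\mid y,\beta)\,q(d\beta)\). We call such a \(q\) a *solution of order \(k\)*.

### 3.2 The order needed for accuracy

**Result 1.** *Fix \(\tau>0\) and \(\gamma\in(0,1)\), and let \(n/p\to\gamma\). Draw the \(x_i\) independently from \(N_p(0,\tau^2I/p)\), draw \(\beta_0\) independently from the prior, and draw \(y\) from the model at \(\beta_0\). There is \(c=c(\tau,\gamma)>0\) such that the following hold with probability tending to one, for all \(k\le n^{1/25}\).*

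*(a) For every \(j\le p\) and every \(x\in[-c\sqrt p,c\sqrt p]\), some solution of order \(k\) has \(E_q\beta_j=x\). For every \(j\), some solution has \(V_q(\beta_j)\ge c^2p\).*

*(b) Some solution of order \(k\) satisfies both*
\[
\frac1p\sum_j\bigl|E_q\beta_j-E(\beta_j\mid y)\bigr|\ge c,\qquad
\frac1p\sum_j\bigl|V_q(\beta_j)-V(\beta_j\mid y)\bigr|\ge c .
\]
*All these solutions can be taken to be finite mixtures of nondegenerate Gaussians.*

The Hessian of the negative log posterior lies between \(I\) and \((1+\|Z\|^2)I\). Thus \(V(\beta_j\mid y)\le1\), and taking \(\tau\) small makes the condition number arbitrarily close to one.

**Result 2.** *Let \(n\le p\) and \(\|Z\|\le\kappa\), with the design and responses otherwise arbitrary. Every solution of order \(k\ge2\) satisfies*
\[
\mathcal W_1\{q,\,p(\beta\mid y)\}\le C(\kappa)\min\{\sqrt p,\ p/\sqrt k\},
\]
*where \(\mathcal W_1\) is the Euclidean Wasserstein distance.*

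The scale \(\sqrt p\) in Result 1 is therefore the largest possible. Result 2 also bounds the average error in the means by \(C\sqrt{p/k}\). For any sufficiently small fixed tolerance on that error, the order needed lies between \(n^{1/25}\) and \(Cp\). In particular, the hierarchy must include more than \(\exp(n^{1/25})\) moments.

### 3.3 Why higher moments fail

The following picture is only motivation. Suppose a linear predictor takes a very large value with very small probability. This spike barely changes the first two moments, but it dominates the higher ones. Small changes to the spike can then hide a large change in the shape of the bulk.

Since \(E(a_i\mid y,\beta)\) is nonlinear, changing that shape moves the mean of \(a_i\). A dense design can focus many small movements of this kind into a new spike. The spikes and the wrong bulk thus sustain each other.

The proof works with the dual problem. A bound on the solution set corresponds to a polynomial drift inequality, as in Glynn and Zeevi (2008). Because spikes can be created and removed, the polynomial varies little over long distances. Markov's inequality then makes its third and higher derivatives negligible, so it cannot exclude the stationary mean of a deliberately biased sampler.

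Several of the devices are borrowed. Degree bounds from Markov's inequality are familiar from Nisan and Szegedy (1994). Controlling the oscillation of a subsolution by following paths is standard in weak KAM theory (Fathi and Siconolfi, 2004). We also use Maurey's sampling argument and Lindeberg replacement. Result 2 uses Fourier mollification as in Diakonikolas et al. (2010).

## 4 Conclusion

For high-dimensional probit regression, the moment conditions alone give no dimension-free accuracy guarantee that improves with the order. Any such guarantee for MP must use additional information, such as properties of the \(q\)-family or of the initialization. The same limitation applies to diagnostics and to linear or semidefinite programming bounds based only on (2).

Result 1 does not say that a particular closure, such as the maximum entropy closure, selects a bad solution. It does not cover \(n\ge p\), or conditions on joint moments of \((\beta,a)\). The result is asymptotic, the exponent \(1/25\) is not optimized, and we have not determined the true exponent in \([1/25,1]\).

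## References

Albert, J.H., Chib, S., 1993. Bayesian analysis of binary and polychotomous response data. J. Amer. Statist. Assoc. 88, 669–679.

Ascolani, F., Zanella, G., 2025. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. Preprint.

Bai, Z., Silverstein, J.W., 2010. Spectral Analysis of Large Dimensional Random Matrices. Springer.

Cho, M., Sun, X., 2023. Bootstrap, Markov chain concentration, and LP/SDP hierarchy for the lattice Ising model. J. High Energy Phys.

Diaconis, P., Khare, K., Saloff-Coste, L., 2008. Gibbs sampling, exponential families and orthogonal polynomials. Statist. Sci. 23, 151–178.

Diakonikolas, I., Kane, D.M., Nelson, J., 2010. Bounded independence fools degree-2 threshold functions. FOCS.

Fathi, A., Siconolfi, A., 2004. Existence of \(C^1\) critical subsolutions of the Hamilton–Jacobi equation. Invent. Math. 155.

Glynn, P.W., Zeevi, A., 2008. Bounding stationary expectations of Markov processes. IMS Collections 4.

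Gorham, J., Mackey, L., 2017. Measuring sample quality with kernels. ICML.

Grigoriev, D., 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259.

Korda, M., Henrion, D., Mezić, I., 2021. Convex computation of extremal invariant measures of nonlinear dynamical systems and Markov processes. J. Nonlinear Sci. 31.

Kuntz, J., Ottobre, M., Stan, G.-B., Barahona, M., 2016. Bounding stationary averages of polynomial diffusions via semidefinite programming. SIAM J. Sci. Comput. 38.

Ledoux, M., 2001. The Concentration of Measure Phenomenon. AMS.

Nisan, N., Szegedy, M., 1994. On the degree of Boolean functions as real polynomials. Comput. Complexity 4.

Ormerod, J.T., Yu, W., 2022. Moment propagation. arXiv:2211.11675. Later version with M.J. Davoudabadi and Y. Li.

Qin, Q., Hobert, J.P., 2022. Wasserstein-based methods for convergence complexity analysis of MCMC with applications. Ann. Appl. Probab. 32.

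Randone, F., Bortolussi, L., Incerto, E., Tribastone, M., 2024. Inference of probabilistic programs with moment-matching Gaussian mixtures. POPL. arXiv:2311.08235.

Srinivasan, N., Sutton, M., Drovandi, C., South, L.F., 2025. The polynomial Stein discrepancy for assessing moment convergence. ICML.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wu, W., Lecomte, V., Winer, M., Robinson, G., Hilton, J., Christiano, P., 2026. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179.

## Appendix A: Preliminary results

We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the operator norm, and \(\|Y\|_r=(E|Y|^r)^{1/r}\) for random \(Y\). Scalar functions act on vectors coordinatewise, and \(\odot\) is the coordinatewise product. The vectors \(\xi,\xi'\) are independent standard Gaussians.

### A.1 The truncated normal distribution

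Let \(U\) be uniform on \((0,1)\). Then \(T(h,U)=h-\Phi^{-1}\{U\Phi(h)\}\) has the \(N(h,1)\) law truncated to \((0,\infty)\). With \(\zeta_1=\phi/\Phi\), its first two moments are \(F(h)=h+\zeta_1(h)\) and \(1+hF(h)\). Put
\[
\psi(h)=(h,\ h^2,\ F(h),\ 1+hF(h)),
\]
and let \(\nu_*\) be uniform on \([-1,1]\).

**Lemma 1.**

*(i) \(0\le\partial_hT\le1\).*

*(ii) \(E\exp|T(h,U)-h_+|\le C\) for all \(h\).*

*(iii) There is \(c_0>0\) such that every point within \(c_0\) of \(E_{\nu_*}\psi\) equals \(E_\nu\psi\) for some probability law \(\nu\) on \([-1,1]\).*

*Proof.* With \(x=\Phi^{-1}\{U\Phi(h)\}\le h\), we have \(\partial_hT=1-\zeta_1(h)/\zeta_1(x)\). Since \(\zeta_1\) is positive and decreasing, (i) follows.

For \(h\le0\) we have \(0\le T(h,U)\le T(0,U)\). For \(h\ge0\), \(T-h\) is a standard Gaussian conditioned on an event of probability at least \(1/2\). This gives (ii).

The functions \(1,h,h^2,F,hF\) are linearly independent on \([-1,1]\). Otherwise analyticity would make \(\zeta_1\) rational, which its decay at \(+\infty\) excludes. Thus \(\psi\) has a nonsingular covariance matrix under \(\nu_*\). The laws \(\{1+t^T(\psi-E_{\nu_*}\psi)\}\nu_*\), for small \(t\), give (iii). ∎

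### A.2 Reduction to the linear predictors

Suppose \(K=ZZ^T\) is invertible, and put \(W=ZSZ^T=K(I+K)^{-1}\). Then \(h=Z\beta\) follows the chain
\[
a_l=T(h_l,U_l),\qquad h'=Wa+W^{1/2}\xi. \tag{3}
\]
The projection of \(\beta'\) on \(\ker Z\) is standard Gaussian and independent of \(h'\). A solution of order \(k\) for (3) therefore gives a solution of (2): set \(\beta=Z^TK^{-1}h+\beta^\perp\), with \(\beta^\perp\) an independent standard Gaussian on \(\ker Z\). This construction preserves finite Gaussian mixtures.

Through Appendix C, \(P\) denotes the kernel (3), and \(\pi\) denotes the posterior law of \(h\).

### A.3 Duality

**Lemma 2.** *Fix \(v\in\mathbb R^n\) and \(\lambda\in\mathbb R\). Suppose that no polynomial \(g\) of degree at most \(k\) satisfies*
\[
g(h)\ge Pg(h)+v^Th-\lambda\quad\text{for all }h. \tag{4}
\]
*Then some finite mixture \(q\) of nondegenerate Gaussians is a solution of order \(k\) with \(E_qv^Th\ge\lambda-1\).*

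*Proof.* Let \(\Psi\) list the functions \(Pf-f\) over the monomials \(f\) of degree at most \(k\). It is continuous and has polynomial growth. Let \(\mathcal C\) be the convex set of vectors \(E_q(\Psi,v^Th)\), over finite Gaussian mixtures \(q\). Its closure is the closed convex hull of the points \((\Psi(h),v^Th)\).

The point \(x_\pi=(0,E_\pi v^Th)\) lies in the relative interior of \(\overline{\mathcal C}\). Indeed, \(\pi\) has a positive density, so a nonnegative continuous function with zero \(\pi\)-integral vanishes identically. That relative interior is contained in \(\mathcal C\), which settles the case \(\lambda\le E_\pi v^Th\).

Now let \(\lambda>E_\pi v^Th\). If \((0,\lambda)\notin\overline{\mathcal C}\), separation gives a polynomial \(g\), a scalar \(\alpha\) and \(\epsilon_0>0\) with
\[
Pg-g+\alpha v^Th\le\alpha\lambda-\epsilon_0 .
\]
Integrating against \(\pi\) shows that \(\alpha>0\). Then \(g/\alpha\) satisfies (4), a contradiction. Hence \((0,\lambda)\in\overline{\mathcal C}\), and the segment from \(x_\pi\) to \((0,\lambda)\) lies in \(\mathcal C\), except possibly for its last point. ∎

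## Appendix B: A biased sampler

We make the following assumptions, for fixed constants \(0<2\sigma^2<\rho<1\) and \(c_1>0\).

(A1) The eigenvalues of \(W\) lie in \([2\sigma^2,\rho]\).

(A2) All off-diagonal entries of \(W\) and \(W^{-1}\) have absolute value at most \(n^{-1/2}\log n\).

(A3) With \(\omega_l=(W^{-1})_{ll}\), we have \(W_{ll}\,\omega_l\ge1+c_1\) for all \(l\).

In Appendices B and C, constants and \(o(1)\) terms depend only on \(\sigma,\rho,c_1\), and \(n\) is large. Set
\[
k=\lfloor n^{1/25}\rfloor,\qquad L=n^{1/50}\log n,\qquad \varepsilon=\frac1{L^2\log n},\qquad R=n^{7/16}.
\]

### B.1 Construction

For a scalar \(b\) with \(|b|\le L\), define
\[
\nu_b=(1-\varepsilon)N\!\left(\frac b{1-\varepsilon},\sigma_b^2\right)+\varepsilon\nu_*,\qquad
(1-\varepsilon)\sigma_b^2=\sigma^2-\frac\varepsilon3-\frac{\varepsilon b^2}{1-\varepsilon}.
\]
This law has mean \(b\) and variance \(\sigma^2\), and \(\sigma_b=\sigma+o(1)\). For \(|b|>L\), put \(\nu_b=\nu_{L\,\mathrm{sign}(b)}\).

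Let \(\mu(b)\) and \(s(b)\) be the mean and standard deviation of \(T(h,U)\) when \(h\sim\nu_b\). Lemma 1 gives \(|\mu(b)|\le|b|+C\) and \(s(b)\le C\).

The map \(b\mapsto(\mu(b),s(b))\) is \((1+o(1))\)-Lipschitz. To see this, couple two laws \(\nu_b\) using the same mixture label and the same underlying variables, noting that \(d\sigma_b/db=O(\varepsilon L)\). Then use Lemma 1(i) and the inequality
\[
E(a-\tilde a)^2\ge(Ea-E\tilde a)^2+(\mathrm{sd}\,a-\mathrm{sd}\,\tilde a)^2 .
\]

Let \(\chi(b)=(1-|b|/B)_+\). We will first fix a large constant \(B\ge1\), and then a small constant \(\delta_0\le(1-\rho)/4\). For \(\delta\in[-\delta_0,\delta_0]^n\), define a kernel \(Q\) on \(\mathbb R^n\) by
\[
Y(b)=\mu(b)+\delta\odot\chi(b)+s(b)\odot\xi,\qquad b'=WY(b)+(W-\sigma^2I)^{1/2}\xi'. \tag{5}
\]
With common noise, \(Y\) is \((1+\delta_0+o(1))\)-Lipschitz in mean square. Hence (5) contracts by the factor \(\theta=(1+\rho)/2<1\). It has a unique stationary law with finite second moment, whose mean we denote by \(\bar b_\delta\).

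### B.2 Stationary properties

**Lemma 3.** *Under (A1), the following hold with constants independent of \(B\) and \(\delta_0\).*

*(i) A stationary \(b\) satisfies \(\|b\|_2\le C\sqrt n\). For every 1-Lipschitz \(f\), \(\Pr\{|f(b)-Ef(b)|>t\}\le2e^{-ct^2}\).*

*(ii) \(|\delta-\tilde\delta|\le C|\bar b_\delta-\bar b_{\tilde\delta}|+C\delta_0\sqrt n/B\).*

*(iii) If \(\tilde W\) also satisfies (A1), then*
\[
|\bar b_\delta(W)-\bar b_{\tilde\delta}(\tilde W)|\le C\bigl(\sqrt n\,\|W-\tilde W\|+|\delta-\tilde\delta|\bigr).
\]

*Proof.* Comparison with one step from zero gives \(\|b\|_2\le\theta\|b\|_2+C\sqrt n\). Each transition is Gaussian with covariance at most \(CI\). So for 1-Lipschitz \(f\) we have \(Qe^{tf}\le\exp(tQf+Ct^2)\), and \(Qf\) is \(\theta\)-Lipschitz. Iterating and passing to the stationary limit proves (i).

For (ii), run the chains for \(\delta\) and \(\tilde\delta\) with common noise. The pair is again a contraction, so we can take it to be stationary. Put \(\Delta=b-\tilde b\). Then
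\[
\Delta'=W\{Y(b)-Y(\tilde b)+(\delta-\tilde\delta)+\mathcal E\},\qquad
\mathcal E=(\delta-\tilde\delta)\odot\{\chi(\tilde b)-1\},
\]
where both copies of \(Y\) use \(\delta\). By (i), \(\|\mathcal E\|_2\le C\delta_0\sqrt n/B\).

Centering removes the constant \(\delta-\tilde\delta\), so \(\|\Delta-E\Delta\|_2\le\theta\|\Delta\|_2+\|\mathcal E\|_2\). Therefore
\[
(1-\theta)\|\Delta\|_2\le|E\Delta|+\|\mathcal E\|_2 .
\]
Solving the equation for \(\Delta'\) for the term \(\delta-\tilde\delta\) gives \(|\delta-\tilde\delta|\le C\|\Delta\|_2+\|\mathcal E\|_2\). These two bounds prove (ii).

For (iii), the same coupling gives
\[
\|\Delta\|_2\le\theta\|\Delta\|_2+|\delta-\tilde\delta|+C\sqrt n\,\|W-\tilde W\|.
\]
Here we used that the matrix square root is \((2\sigma)^{-1}\)-Lipschitz on matrices bounded below by \(\sigma^2I\). ∎

Fix \(B\) so large that the last term in (ii) is at most \(\delta_0\sqrt n/20\). Then
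\[
|\delta-\tilde\delta|\ge\delta_0\sqrt n/10\quad\Longrightarrow\quad|\bar b_\delta-\bar b_{\tilde\delta}|\ge c\,\delta_0\sqrt n. \tag{6}
\]

### B.3 Producing the bias with two moments fixed

**Lemma 4.** *The constant \(\delta_0\) can be chosen so that the following holds. Let \(b,\delta,u,r\) be scalars with \(|b|\le L\), \(|\delta|\le\delta_0\) and \(|u|,|r|=O(n^{-1/16}\log n)\). There is a law for \(h\), with \(Ee^{|h|/L}\le C\), under which \(h\) and \(a=T(h,U)\) satisfy*
\[
Eh=b+u,\qquad V(h)=\sigma^2,\qquad Ea=\mu(b)+\delta\chi(b)+r,\qquad V(a)=s(b)^2 .
\]

*Proof.* The four equations prescribe \(E\psi(h)\).

If \(|b|>B\), then \(\chi(b)=0\). The prescribed vector differs from \(E_{\nu_b}\psi\) by \(O(Ln^{-1/16}\log n)\). This is \(o(\varepsilon)\), because \(3/50<1/16\). Replace the component \(\varepsilon\nu_*\) using Lemma 1(iii).

If \(|b|\le B\), the Gaussian component of \(\nu_b\) dominates \(c_B\nu_*\) for a constant \(c_B>0\). The required change is at most \(CB\delta_0+o(1)\). For small \(\delta_0\) this is below \(c_0c_B\), and we replace \(c_B\nu_*\) instead.

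Both replacements occur inside \([-1,1]\), so the exponential bound holds. ∎

## Appendix C: Polynomials cannot exclude the bias

Call \(\delta\) *admissible* if \(|\bar b_\delta|_\infty\le L/2\).

**Result 3.** *Assume (A1)–(A3). Let \(\delta\) be admissible and let \(|v|\le1\). For large \(n\), the chain (3) has a finite Gaussian mixture solution \(q\) of order \(k\) with*
\[
E_qv^Th\ge v^T\bar b_\delta-R .
\]

By Lemma 2, it is enough to derive a contradiction from (4) with \(\lambda=v^T\bar b_\delta-R/2\). Suppose that such a polynomial \(g\) exists, and define
\[
G(x)=Eg(x+\sigma\xi),\qquad H(a)=Eg(Wa+W^{1/2}\xi).
\]
Let \((b,b')\) be a stationary transition of (5). For any vector \(u'\),
\[
Pg(h)=E\{H(a)\mid h\},\qquad E\{H(Y(b)+W^{-1}u')\mid b\}=E\{G(b'+u')\mid b\}. \tag{7}
\]

### C.1 Creating and removing spikes

For \(l\le n\), let \(e_l\) be the \(l\)th coordinate vector and put
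\[
u_{l,1}=R\,\frac{\omega_lWe_l-e_l}{W_{ll}\omega_l-1},\qquad
u_{l,2}=R\,\frac{W_{ll}e_l-We_l}{W_{ll}\omega_l-1}.
\]
Set \(u_{l,j}=0\) for all other integers \(j\). Let \(\mathcal T\) be the convex hull of all the \(u_{l,j}\). It contains zero, and its elements have norm at most \(CR\). Direct calculation gives
\[
Re_l=u_{l,1}+\omega_lu_{l,2},\qquad RWe_l=W_{ll}u_{l,1}+u_{l,2}. \tag{8}
\]
The \(l\)th coordinates of \(u_{l,j}\) and \(W^{-1}u_{l,j+1}\) both equal \(R\,\mathbf 1\{j=1\}\). By (A2) and (A3), all their other coordinates are \(O(n^{-1/16}\log n)\).

Let \(m=16k^4\). Call \((u,u')\) a *step* if
\[
u=\frac1m\sum_{i=1}^mu_{l_i,j_i},\qquad u'=\frac1m\sum_{i=1}^mu_{l_i,j_i+1}
\]
for some indices, with repetition allowed. Call any \(u\) of this form *sparse*. In particular, \((0,0)\) is a step.

For a step, put \(w=(R/m)\sum_{i:j_i=1}e_{l_i}\), and let \(J\) be its support. Then
\[
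w\ge0,\qquad |J|\le m,\qquad |u-w|_\infty+|W^{-1}u'-w|_\infty\le Cn^{-1/16}\log n. \tag{9}
\]

### C.2 Derivative bounds

Regard \(\Gamma(u)=G(b+u)-G(b)\) as a polynomial in \(u\) with values in \(L^1\). Put
\[
M=\sup_{u\in\mathcal T}\|\Gamma(u)\|_1<\infty .
\]
Markov's inequality states that \(\sup_{[0,1]}|f'|\le2k^2\sup_{[0,1]}|f|\) for polynomials of degree at most \(k\). Applying linear functionals extends it to \(L^1\)-valued polynomials.

For \(u,u_1,u_2\in\mathcal T\), apply it on the segments from \(u\) to \(u_1\) and from \(u\) to \(u_2\). It follows that differentiation in the direction \(u_1-u_2\) multiplies the supremum norm on \(\mathcal T\) by at most \(4k^2\). By (8) and iteration,
\[
\sup_{u\in\mathcal T}\|\partial_{d_1}\cdots\partial_{d_r}G(b+u)\|_1\le D^rM,\qquad D=Ck^2/R, \tag{10}
\]
whenever \(r\ge1\) and each \(d_i\) is one of the vectors \(e_l\) or \(We_l\). Our parameters give \(LD=O(n^{-27/80}\log n)\). Hence
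\[
n(LD)^3\to0,\qquad mLD\to0. \tag{11}
\]

We also have
\[
M\le2\max_{u\text{ sparse}}\|\Gamma(u)\|_1. \tag{12}
\]
To prove this, write a given \(u\in\mathcal T\) as the mean of a random vector taking values among the \(u_{l,j}\). Start from the average of \(m\) copies of \(u\), and replace the copies one at a time by independent draws of that vector. All intermediate points lie in \(\mathcal T\).

At each replacement the linear Taylor term has mean zero, and the remainder has norm at most \((4k^2)^2M/(2m^2)\). The total remainder is at most \(8k^4M/m=M/2\). Taking the supremum over \(u\) gives (12).

### C.3 The drift inequality along a step

For a step \((u,u')\), define the slack
\[
A_{u,u'}(b)=G(b+u)-E\{G(b'+u')\mid b\}-v^T(b+u)+\lambda .
\]

**Lemma 5.** *Uniformly over steps, the negative part satisfies \(E(A_{u,u'})_-\le o(1)(M+R)\).*

*Proof.* We use the following identity. Suppose each of \(X\) and \(\tilde X\) has independent coordinates, and write
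\[
\frac{Ee^{tX_l}}{Ee^{t\tilde X_l}}=\sum_{j\ge0}c_{l,j}t^j .
\]
Then, for every polynomial \(f\),
\[
Ef(X)-Ef(\tilde X)=\sum_{\alpha\ne0}\Big(\prod_lc_{l,\alpha_l}\Big)E\,\partial^\alpha f(\tilde X). \tag{13}
\]
This follows by substituting \(\partial_l\) for \(t\) in the moment generating series. Only finitely many terms are nonzero.

Suppose also that \(\tilde X_l\) is Gaussian with bounded variance, and that \(E\exp(|X_l-E\tilde X_l|/L)\le C\). Cauchy's estimate on \(|t|=1/L\) then gives \(|c_{l,j}|\le CL^j\). Always \(c_{l,0}=1\), and \(c_{l,1}=c_{l,2}=0\) if the first two moments agree.

*The case \(|b|_\infty\le L\).* Fix such a \(b\), and put \(r=W^{-1}u'\). Choose a product law for \(h\) as follows.

- For \(l\notin J\), use Lemma 4 with \((b_l,\delta_l,u_l,r_l)\). This is allowed by (9).
- For \(l\in J\), use \(N(b_l+u_l,\sigma^2)\).

Let \(a_l=T(h_l,U_l)\). Integrating (4) gives
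\[
Eg(h)-EH(a)-v^T(b+u)+\lambda\ge0. \tag{14}
\]

Apply (13) to \(g\), comparing \(h\) with \(b+u+\sigma\xi\). Two moments agree in every coordinate. Then apply (13) to \(H\), comparing \(a\) with \(Y(b)+r\). Two moments agree outside \(J\).

The required exponential bounds follow from Lemmas 1(ii) and 4. For \(l\in J\), they use \(w_l\ge0\) and (9), which give
\[
|(h_l)_+-w_l|\le|h_l-w_l|\le CL+\sigma|\xi_l|,\qquad |EY_l(b)+r_l-w_l|\le CL .
\]
The resulting bounds on the coefficients do not depend on \(b\).

The derivative terms in the first comparison are \(\partial^\alpha G(b+u)\). By (7), those in the second are conditional expectations of derivatives of \(G\) at \(b'+u'\), in the directions \(We_l\). By (10) and stationarity, each has \(L^1\) norm at most \(D^{|\alpha|}M\). Combining these estimates with (14) and (11),
\[
E\big[(A_{u,u'})_-\,;\,|b|_\infty\le L\big]
\le2M\big[\{1+C(LD)^3\}^n(1+CLD)^m-1\big]=o(1)M .
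\]

*The case \(|b|_\infty>L\).* By admissibility and Lemma 3(i), this event has probability at most \(2ne^{-cL^2}\).

Since \(D\le1\), (10) and Lemma 3(i) supply a point \(b_0\) with
\[
|b_0|\le C\sqrt n,\qquad \sum_{\alpha\ne0}|\partial^\alpha G(b_0)|\le4(n+1)^kM .
\]
Taylor expansion at \(b_0\) gives
\[
|G(x)-G(b_0)|\le4(n+1)^kM(1+|x-b_0|)^k .
\]
The constant \(G(b_0)\) cancels in the slack. Lemma 3(i), applied to \(|b|\), therefore yields \(\|A_{u,u'}\|_2\le n^{Ck}(M+R)\). Since \(L^2\ge k\log^2n\), the Cauchy–Schwarz inequality bounds the contribution of this case by \(o(1)(M+R)\). ∎

### C.4 Proof of Result 3

Let \(u=m^{-1}\sum_iu_{l_i,j_i}\) be sparse. Give its zero summands the index \(j_i=5\), and define
\[
u^{(t)}=\frac1m\sum_iu_{l_i,j_i+t},\qquad -2\le t\le2 .
\]
Consecutive pairs are steps, \(u^{(0)}=u\), and \(u^{(-2)}=u^{(2)}=0\). Write \(A_t=A_{u^{(t)},u^{(t+1)}}\).

By stationarity the terms involving \(G\) telescope, so
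\[
\sum_{t=-2}^1EA_t=-2R-\sum_{t=-2}^1v^Tu^{(t)}\le CR,\qquad EA_{0,0}=-R/2 .
\]
Since \(|A|=A+2A_-\), Lemma 5 gives
\[
\|A_{0,0}\|_1+\sum_{t=-2}^1\|A_t\|_1\le CR+o(1)M .
\]

Now follow the two steps from \(u\) back to zero, and subtract two copies of the step \((0,0)\). The terms \(Q^2G\) cancel, leaving
\[
G(b+u)-G(b)=(A_0-A_{0,0})(b)+Q(A_1-A_{0,0})(b)+v^T(u+u^{(1)}).
\]
The kernel \(Q\) is a contraction on \(L^1\) of its stationary law. Thus \(\|\Gamma(u)\|_1\le CR+o(1)M\) for every sparse \(u\), and (12) gives \(M\le CR\).

Lemma 5 now implies \(EA_{0,0}\ge-o(R)\). This contradicts \(EA_{0,0}=-R/2\). ∎

## Appendix D: Proof of Result 1

We use three standard facts (Ledoux, 2001; Bai and Silverstein, 2010; Vershynin, 2018).

**Concentration.** Consider a product of strongly log-concave laws, with curvature bounded below by a constant, and uniform laws on intervals of bounded length. The \(t\)-neighbourhood of a set of probability at least \(1/2\) has probability at least \(1-2e^{-ct^2}\). On the unit sphere in \(\mathbb R^p\), a 1-Lipschitz function deviates from its mean by more than \(t\) with probability at most \(2e^{-cpt^2}\).

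**Wishart spectrum.** Let \(X\) have rows \(x_i\). The spectral distribution of \(XX^T\) converges in probability to a nondegenerate Marchenko–Pastur law. Its extreme eigenvalues converge to \(\tau^2(1\pm\sqrt\gamma)^2\).

**Sudakov's inequality.** If \(N\) points \(t_i\) are at mutual distance at least \(d\), then \(E\max_i\xi^Tt_i\ge cd\sqrt{\log N}\).

### D.1 The design satisfies (A1)–(A3)

The matrix \(K\) is obtained from \(XX^T\) by conjugation with a diagonal sign matrix. This does not affect the assumptions, so we check them for \(XX^T\). The limits of the extreme eigenvalues give (A1), with probability tending to one.

The eigenvectors of \(XX^T\) are Haar distributed given its eigenvalues. Apply spherical concentration to quadratic forms, and polarize. With probability tending to one, every entry of \(W-n^{-1}(\operatorname{tr}W)I\) is at most \(n^{-1/2}\log n\) in absolute value. The same holds for \(W^{-1}\). This gives (A2).

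By the strict Cauchy–Schwarz inequality for the limiting spectral law, \(n^{-2}\operatorname{tr}W\operatorname{tr}W^{-1}\) has a limit greater than one. This gives (A3).

### D.2 At least half of the biases are admissible

Condition on \(\beta_0\). The rows \(z_i\) are independent, with common density proportional to
\[
\Phi(z^T\beta_0)\exp\{-p|z|^2/(2\tau^2)\}.
\]
Draw \(\delta\) independently and uniformly from \([-\delta_0,\delta_0]^n\). Since \(\Phi\) is log-concave, the concentration fact applies to \((\sqrt nZ,\delta)\), uniformly in \(\beta_0\).

Let \(\mathcal G\) be the event (A1). On \(\mathcal G\), the map \(Z\mapsto W\) is Lipschitz. By Lemma 3(iii), \((\bar b_\delta)_l\) is therefore a \(C\)-Lipschitz function of \((\sqrt nZ,\delta)\) on \(\mathcal G\).

The pairs \((z_i,\delta_i)\) are exchangeable, so Lemma 3(i) gives \(E[(\bar b_\delta)_l^2;\mathcal G]\le C\). Hence \(\mathcal G\cap\{|(\bar b_\delta)_l|\le C'\}\) has probability at least \(1/2\), for a constant \(C'\). Concentration and a union bound give
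\[
\Pr(\mathcal G,\ \delta\text{ is not admissible})\le2ne^{-cL^2}\to0 .
\]
Thus, with probability tending to one over \(Z\), the admissible vectors fill at least half of the cube. This set of vectors depends only on \(K\).

A ball of radius \(\delta_0\sqrt n/10\) occupies a fraction at most \((\sqrt{2\pi e}/20)^n\le4^{-n}\) of the cube. We can therefore choose \(2^n\) admissible vectors at mutual distance at least \(\delta_0\sqrt n/10\). By (6), the corresponding points
\[
t_\delta=K^{-1/2}\bar b_\delta
\]
are at mutual distance at least \(c\sqrt n\). Their norms are at most \(C\sqrt n\).

### D.3 Every coefficient can be moved

Fix a unit vector \(e\in\mathbb R^p\), and put \(o=K^{-1/2}Ze\). Rotating \(X\) and \(\beta_0\) together preserves the model, so the law of \(Z\) is invariant under right multiplication by orthogonal matrices. Given \(K\), the vector \(o\) is therefore distributed as the first \(n\) coordinates of a uniform unit vector in \(\mathbb R^p\).

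Sudakov's inequality gives
\[
E\big(\max_\delta o^Tt_\delta\mid K\big)\ge cn/\sqrt p .
\]
The maximum is \(C\sqrt n\)-Lipschitz in \(o\). It therefore exceeds \(c\sqrt p\), except with probability at most \(2e^{-cp}\).

Under the construction in Appendix A.2, \(E_qe^T\beta=E_qv^Th\) with \(v=K^{-1/2}o\). Here \(|v|\le C\) and \(v^T\bar b_\delta=o^Tt_\delta\). Since \(R=o(\sqrt p)\), Result 3 supplies a Gaussian mixture solution with
\[
E_qe^T\beta\ge c\sqrt p . \tag{15}
\]
A union bound gives (15) simultaneously for the \(2p+2\) directions \(\pm e_j\) and \(\pm p^{-1/2}(1,\dots,1)\).

Mixing the solutions for \(e_j\) and \(-e_j\) produces every mean in \([-c\sqrt p,c\sqrt p]\). Their equal mixture has variance at least \(c^2p\). This proves (a).

For (b), let \(q_\pm\) be the solutions for the last two directions, and put \(q_t=tq_++(1-t)q_-\). The average of the means under \(q_t\) is affine in \(t\), with slope at least \(2c\). The average of the variances is quadratic in \(t\), with leading coefficient
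\[
-p^{-1}|E_{q_+}\beta-E_{q_-}\beta|^2\le-4c^2 .
\]
The sets of \(t\) on which these averages are within \(c'\) of their posterior values have lengths \(O(c')\) and \(O(\sqrt{c'})\), respectively. For a small constant \(c'\), they do not cover \([0,1]\). Any remaining \(t\) proves (b), after decreasing \(c\). A solution of order \(\lfloor n^{1/25}\rfloor\) is also a solution of every smaller order. ∎

## Appendix E: Proof of Result 2

Constants here depend only on \(\kappa\), and \(P\) again acts on \(\beta\). We may assume that \(k\) is even.

The norm \(|\beta|_S=|S^{-1/2}\beta|\) is equivalent to the Euclidean norm. For fixed noise, the update
\[
\beta'=SZ^TT(Z\beta,U)+S^{1/2}\xi
\]
contracts this norm by the factor \(\|ZSZ^T\|\le\theta:=\kappa^2/(1+\kappa^2)\), by Lemma 1(i).

Since \(|\beta|_S^k\) is a polynomial of degree \(k\), the laws \(q\) and \(qP\) give the same value to \(N_k=(E|\beta|_S^k)^{1/k}\). Comparison with the update from zero gives \(N_k\le\theta N_k+C\sqrt{p+k}\). Hence
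\[
N_k\le C\sqrt{p+k}. \tag{16}
\]
Applying (16) with \(k=2\), both to \(q\) and to the posterior, gives the bound \(C\sqrt p\). It remains to treat \(k\ge p\).

Fix a density on \(\mathbb R\) with finite variance whose Fourier transform is supported in \([-1,1]\). One example is proportional to \(\{\sin(x/4)/x\}^4\). Let \(\eta\) have \(p\) independent coordinates with this density. For a 1-Lipschitz function \(f\) and \(\Omega>0\), put
\[
f_\Omega(\beta)=Ef(\beta+\sqrt p\,\eta/\Omega).
\]
Then \(|f_\Omega-f|\le Cp/\Omega\).

Each derivative of \(f_\Omega\) in a unit direction is bounded by one and has Fourier support in the ball of radius \(\Omega\). Bernstein's inequality for band-limited functions bounds the \(k\)th derivative in that direction by \(\Omega^{k-1}\).

The Taylor polynomial of \(f_\Omega\) of degree \(k-1\) at zero has the same expectation under \(q\) and \(qP\). By (16), under either law the expected absolute remainder is at most
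\[
\Omega^{k-1}(C\sqrt k)^k/k!\le\Omega^{-1}(Ce\,\Omega/\sqrt k)^k .
\]
Taking \(\Omega=c\sqrt k\) with \(c\) small gives \(\mathcal W_1(q,qP)\le Cp/\sqrt k\).

Finally, let \(\mathcal W_1^S\) be the Wasserstein distance for \(|\cdot|_S\). Contraction and the triangle inequality give
\[
\mathcal W_1^S\{q,p(\beta\mid y)\}\le(1-\theta)^{-1}\mathcal W_1^S(q,qP)\le Cp/\sqrt k .
\]
Equivalence of the two norms completes the proof. ∎
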